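# Risk-Aware Reinforcement Learning with Coherent Risk Measures: A Counterexample and a Short Proof of a Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam, Verma, Low and Jaillet (2023) state a regret bound for their kernel algorithm RA-UCB under every coherent risk measure. We show that this bound is false, so it cannot be proved at full strength. It fails for conditional value-at-risk (CVaR) and for entropic value-at-risk (EVaR), and no other algorithm attains it in their model. We then prove a corrected bound for RA-UCB that covers the same risk measures. The proof is short and self-contained, and it needs no covering numbers, self-normalized concentration or change of measure. The same argument gives the published rate for a variant of the algorithm when rewards can be queried.

## 1 Introduction

In risk-aware reinforcement learning (RL), a risk measure takes the place of the expectation in the Bellman equation. Lam et al. (2023) study this problem with unknown rewards, kernel function approximation, and a *weak simulator* that returns next states but no rewards. For kernels of finite rank, their Theorem 1 implies regret $\tilde O(H^2\sqrt T)$ over $T$ episodes of length $H$, provided enough simulator samples are drawn.

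*Can this theorem be given a simpler proof?* It cannot, because it is false. A risk measure may give large weight to a state that the agent almost never visits. The simulator reveals how likely that state is, but not which action is rewarded there.

*What holds in its place?* A correct bound must account for how strongly the risk measure amplifies rare events. We measure this amplification in $L^2$, so that Minkowski's inequality carries it through the Bellman recursion. Our contributions are the following:

- We disprove the published bound for CVaR as $H$ grows, and for EVaR already at $H=2$ (Theorem 1).
- We prove a corrected bound for all coherent risk measures in three short steps (Theorem 2 and Appendix A.2). Its exponential factor for CVaR and its rate $T/\log T$ for EVaR at $H=2$ are unavoidable.
- We recover the qualitative conclusion of Lam et al.: when the information gain is sub-linear, so is the regret for every risk measure that can be estimated uniformly (Corollary 2).
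- We obtain the published rate for every coherent risk measure when rewards can be queried and the regression inputs are chosen by maximum uncertainty (Theorem 3).

### 1.1 Related Work

The closest work is Du et al. (2023), who prove upper and lower bounds exponential in $H$ for tabular iterated CVaR. Chen et al. (2024) extend these to function approximation. Our counterexample borrows their chain leading to a rarely visited decision state. Their instances hide a transition probability, which a simulator would reveal, so they do not directly contradict Lam et al. Ours hides a reward. We know of no earlier refutation of the bound.

For upper bounds, Du et al. (2023) and Xu et al. (2023) construct a distorted distribution over trajectories and bound its density. Liang & Luo (2024) use a more direct $L^1$ recursion for Lipschitz risk measures, but for CVaR it squares the exponential factor. Our recursion is theirs carried out in $L^2$, with an additive slack. It is equally direct, retains the sharp factor, and also covers non-Lipschitz measures such as EVaR. Ruszczyński & Zhang (2026) treat mini-batch risk measures with linear features by a covering argument, again with exponential dependence on $H$.

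The other ingredients are known. Optimistic kernel value iteration is from Yang et al. (2020), and the information-gain identity is from Srinivas et al. (2010). Absorbing a uniform error into a wider bonus is standard for misspecified models (Bogunovic & Krause, 2021). Yeh et al. (2023) query a simulator at points of maximum uncertainty. Lemma 1 uses Le Cam's two-point argument, which Mortensen & Talebi (2026) apply to a related learnability question.

## 2 Coherent Risk Measures

Rewards are maximized. A coherent risk measure $\rho$ is normalized, monotone, super-additive, positively homogeneous and translation invariant. As in Lam et al., $\rho(Z)$ depends only on the law of $Z$. We need only bounded variables, on an atomless probability space.

Put $\rho^+(Z)=-\rho(-Z)$. This functional is monotone, positively homogeneous and translation invariant. The inequality $\rho(Y)\ge\rho(X)+\rho(Y-X)$ reads
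$$\rho(X)-\rho(Y)\le\rho^+(X-Y).\tag{1}$$
For an event $A$ of probability $p$, and for $\kappa\ge1$, define
$$g(p)=\rho^+(\mathbf 1_A),\qquad \eta(\kappa)=\sup_{0\le Z\le H}\big\{\rho^+(Z)-\kappa\,(\mathbb EZ^2)^{1/2}\big\}.$$
Thus $g(p)$ is the weight that $\rho$ gives to a loss of probability $p$. It is non-decreasing, with $g(0)=0$ and $g(1)=1$. If $0\le Z\le H$ and $s\ge0$, then $Z\le s+H\mathbf 1\{Z>s\}$, so
$$\rho^+(Z)\le s+H\,g\big(\mathbb P(Z>s)\big).\tag{2}$$
Taking $s=\kappa(\mathbb EZ^2)^{1/2}$ and applying Markov's inequality gives
$$0\le\eta(\kappa)\le H\,g(\kappa^{-2}).\tag{3}$$

**CVaR.** For $\alpha\in(0,1]$, let $\rho(Z)=\alpha^{-1}\int_0^\alpha F_Z^{-1}$. The case $\alpha=1$ is the expectation. Here $\rho^+(Z)=\alpha^{-1}\int_{1-\alpha}^1F_Z^{-1}$, so $g(p)=\min\{p/\alpha,1\}$. Cauchy–Schwarz gives $\eta(\alpha^{-1/2})=0$.

**EVaR.** We use the reward form at level $1/2$, namely $\rho(Z)=\inf\{\mathbb E_\nu Z:\mathrm{KL}(\nu\|\mathbb P)\le\log2\}$ (Ahmadi-Javid, 2012). Here $g(p)$ is the largest $q$ whose binary divergence satisfies $\mathrm{kl}(q,p)\le\log 2$. We have $\mathrm{kl}(q,p)\ge q\log(1/p)-\log2$ for all $q$, and $\mathrm{kl}(q,p)\le q\log(1/p)$ for $q\ge p$. Hence
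$$\frac1{\log_2(1/p)}\le g(p)\le\frac2{\log_2(1/p)}\qquad(0<p\le1/2).\tag{4}$$

**Estimating the risk.** An estimator $\hat\rho$ has *rate* $\Xi$ if, for every $[0,H]$-valued $Z$ and independent copies $Z_1,\dots,Z_m$,
$$\mathbb P\big(|\hat\rho(Z_1,\dots,Z_m)-\rho(Z)|\le\Xi(m,\delta)\big)\ge1-\delta .$$
The *plug-in estimator* applies $\rho$ to the empirical law.

**Lemma 1.** *The plug-in estimator has rate $\Xi(m,\delta)=H(\varepsilon+g(\varepsilon))$, where $\varepsilon=\min\{1,(2\delta\sqrt m)^{-1/2}\}$. Conversely, the rate of any estimator satisfies $H\,g(1/(2m))\le2\,\Xi(m,1/4)$.*

The proof is in Appendix A.5. Consequently, a rate that vanishes as $m\to\infty$ exists if and only if $g(0+)=0$. This holds for CVaR and EVaR.

## 3 Problem Setting

### 3.1 Episodic MDP, Bellman Equation and Regret

The Markov decision process (MDP) has state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, transitions $\mathbb P_h$, and deterministic rewards $r_h:\mathcal Z\to[0,1]$. Here $\mathcal Z=\mathcal S\times\mathcal A$ is a compact subset of a Euclidean space. Write $(D_hV)(z)=\rho(V(x'))$ with $x'\sim\mathbb P_h(\cdot|z)$. Values vanish at step $H+1$ and satisfy
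$$V_h^\pi(x)=\sum_a\pi_h(a|x)\,(r_h+D_hV^\pi_{h+1})(x,a),\qquad V_h^\star(x)=\max_a\,(r_h+D_hV^\star_{h+1})(x,a).$$
In episode $t$, the environment picks any initial state $x_1^t$. The agent follows a policy $\pi^t$ and visits the pairs $z_h^t=(x_h^t,a_h^t)$. Its regret is
$$\mathfrak R_T=\sum_{t=1}^T\big[V_1^\star(x_1^t)-V_1^{\pi^t}(x_1^t)\big].$$

### 3.2 Weak Simulator

The agent may sample from any $\mathbb P_h(\cdot|z)$. It sees a reward only when its real trajectory visits the corresponding pair.

### 3.3 Function Approximation

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$ on $\mathcal Z$, with the usual normalization $k(z,z)\le1$. Fix $\lambda=1+1/T$. The information gain is
$$\Gamma=\tfrac12\sup\log\det(I+K/\lambda),$$
where $K$ ranges over the Gram matrices of sequences of at most $T$ points. We keep the structural assumption of Lam et al.

**Assumption 1.** For every $h$ and every measurable $V:\mathcal S\to[0,H]$, we have $r_h+D_hV\in\mathcal H$ and $\|r_h+D_hV\|_{\mathcal H}\le RH$.

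## 4 The RA-UCB Algorithm and Its Regret

In episode $t$, RA-UCB sets $V_{H+1}^t=0$ and does the following for $h=H,\dots,1$.

1. For each $\tau<t$, draw $m$ new states $x'_1,\dots,x'_m$ from $\mathbb P_h(\cdot|z_h^\tau)$, and set
$$y_\tau=r_h(z_h^\tau)+\hat\rho\big(V_{h+1}^t(x'_1),\dots,V_{h+1}^t(x'_m)\big).$$
2. With $K=[k(z_h^\tau,z_h^{\tau'})]_{\tau,\tau'<t}$ and $\mathbf k(z)=[k(z_h^\tau,z)]_{\tau<t}$, set
$$\mu_h^t(z)=\mathbf k(z)^\top(K+\lambda I)^{-1}y,\qquad \sigma_h^t(z)^2=\lambda^{-1}\big[k(z,z)-\mathbf k(z)^\top(K+\lambda I)^{-1}\mathbf k(z)\big].$$
3. Let $Q_h^t$ be $\mu_h^t+\beta\sigma_h^t$ clipped to $[0,H-h+1]$, and let $V_h^t=\max_aQ_h^t(\cdot,a)$.

It then plays the greedy policy $\pi^t$. Samples are redrawn in each episode, as in line 5 of the original pseudocode. Lam et al. clip at zero in their analysis but not in their Eq. (9). That clip is inactive on the event used in our upper bounds, so our results cover both versions.

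### 4.1 Main Theoretical Results

**The published bound.** Let $N(B)$ be the largest, over $h$, of the sup-norm $\epsilon$-covering numbers of the clipped functions $f+b\sigma$. Here $\|f\|_{\mathcal H}\le R_T$, $0\le b\le B$, and $\sigma$ is built from at most $T$ points. Lam et al. take $\epsilon=H/T$ and $R_T=2H\Gamma$, and choose
$$\beta=B_T=\Theta\big(H(\sqrt\Gamma+\sqrt{\log N(B_T)})\big).$$
Their Theorem 1 asserts that under Assumption 1, with probability at least $1-(TH)^{-2}$,
$$\mathfrak R_T\le5B_TH\sqrt{T\Gamma}+2TH\,\Xi\big(m,(8T^3H^3)^{-1}\big).\tag{5}$$

**Theorem 1 (the published bound is false).** *In each case below there are two MDPs that satisfy Assumption 1 with $R=6$, for a common kernel of rank at most four. Every algorithm, even with unlimited use of the weak simulator, incurs the stated regret with probability at least $1/4$ on one of the two.*

*(a) For $\mathrm{CVaR}_\alpha$ with $H\ge2$ and $T\le\frac12\alpha^{-(H-1)}$, the regret is at least $T/2$.*

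*(b) For EVaR with $H=2$ and any $T$, the regret is at least $T/(4\log_2(2T))$. The two MDPs, the kernel and the sequence of initial states do not depend on $T$.*

*In both cases, the right side of (5) is $O(H^2\sqrt T\log(TH))$ for the plug-in estimator and all sufficiently large $m$.*

The instances are described in Section 5 and the proof is in Appendix A.1.

Taking $\alpha=1/2$, $T=2^{H-2}$ and $H\to\infty$ in (a) contradicts (5). It also contradicts Corollary 1 of Lam et al. In (b), one of the two MDPs is bad for infinitely many $T$. So (5) fails even if the constants hidden in $B_T$ may depend on $H$, $\rho$, the kernel and the MDP.

**Remark 1.** The original proof breaks at its Eq. (27), which bounds $|(D_hV_{h+1}^t)(z_h^t)-V_{h+1}^t(x_{h+1}^t)|$ by $\Xi(m,\cdot)$. The rate $\Xi$ concerns an estimate built from $m$ samples. The value $V_{h+1}^t(x_{h+1}^t)$ is a single observation, and it does not concentrate as $m$ grows. Separately, the proof of their Lemma 5 treats the errors $\hat\rho-\rho$ as centered, which the rate hypothesis does not imply. Condition (6) below allows for their bias.

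For $\delta\in(0,1)$, put
$$\xi=\Xi\big(m,\delta/(T^2H)\big),\qquad\Gamma_\delta=\Gamma+\tfrac12\log(2H/\delta).$$

**Theorem 2 (corrected bound).** *Let $\rho$ be any coherent risk measure, let Assumption 1 hold, and run RA-UCB with*
$$\beta\ge\sqrt{\lambda R^2H^2+T\xi^2}.\tag{6}$$
*With probability at least $1-\delta$, the following holds for all $\kappa_1,\dots,\kappa_{H-1}\ge1$, where $w_h=\prod_{i<h}\kappa_i$:*
$$\mathfrak R_T\le4\beta\sqrt{T\Gamma_\delta}\,\sum_{h=1}^Hw_h\;+\;T\sum_{h=1}^{H-1}w_h\,\eta(\kappa_h).\tag{7}$$

The proof is in Appendix A.2. Every $m$ is allowed, since the estimation error enters through $\beta$. The original choice $\beta=B_T$ satisfies (6) as soon as $\xi\le B_T/\sqrt{2T}$, because Eq. (25) of Lam et al. already requires $B_T^2\ge2\lambda R^2H^2$.

Setting $\kappa_h=\alpha^{-1/2}$ in (7) gives the following.

**Corollary 1.** *For $\mathrm{CVaR}_\alpha$, under the conditions of Theorem 2, with probability at least $1-\delta$,*
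$$\mathfrak R_T\le4\beta\sqrt{T\Gamma_\delta}\,\sum_{h=1}^H\alpha^{-(h-1)/2}.$$

For $\alpha=1$ and $\Gamma\ge\log(2H/\delta)$, this is at most $5\beta H\sqrt{T\Gamma}$, which is the first term of (5) when $\beta=B_T$. For $\alpha<1$, the base $\alpha^{-1/2}$ cannot be lowered. Indeed, at $T=\lfloor\frac12\alpha^{-(H-1)}\rfloor\ge1$, the regret in Theorem 1(a) is at least $\frac14\alpha^{-(H-1)/2}\sqrt T$.

**Corollary 2.** *Fix $H$ and a kernel with $\Gamma=o(T)$, and let Assumption 1 hold. Run RA-UCB with the plug-in estimator, $\beta=H\sqrt{2R^2+1}$, and $m=m(T)$ large enough. With probability at least $1-(TH)^{-2}$:*

*(a) if $g(0+)=0$, then $\mathfrak R_T=o(T)$;*

*(b) for EVaR with $H=2$ and a kernel of finite rank, $\mathfrak R_T=O(T/\log T)$.*

*If instead $g(0+)>0$, no algorithm guarantees sub-linear regret, even for $H=2$ and a kernel of rank at most four.*

The proof is in Appendix A.3. Part (b) matches Theorem 1(b) up to a constant.

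Our last result shows that the obstacle to the published rate is access to rewards.

**Theorem 3.** *Let Assumption 1 and (6) hold, and let $k$ be continuous. Suppose that rewards are known or can be queried. In steps 1 and 2 of RA-UCB, replace each visited pair $z_h^\tau$ by a point $\tilde z_h^\tau\in\arg\max_z\sigma_h^\tau(z)$. Then, for every coherent $\rho$, with probability at least $1-\delta$,*
$$\mathfrak R_T\le4\beta H\sqrt{T\Gamma}.$$

The proof is in Appendix A.4.

## 5 Counterexamples

All our lower bounds use one construction. Fix $H\ge2$ and $u\in(0,1]$ with $g(u)=1$. Let $\mathcal S=[0,1]$ and $\mathcal A=\{0,1\}$. For $\theta\in\{0,1\}$, define the MDP $\mathcal M_\theta$ as follows.

- From state $x$, under either action, the next state is $u$ with probability $x$ and $0$ otherwise.
- Rewards are zero before step $H$, and $r_H(x,a)=1-g(x)\mathbf 1\{a\ne\theta\}$.

Both MDPs use the kernel $k(z,z')=\psi(z)^\top\psi(z')$, where
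$$\psi(x,a)=\tfrac12\big(1,\;a\,g(x),\;(1-a)\,g(x),\;g(1-x)\big),\qquad|\psi|\le1.$$
State $0$ is absorbing and safe. The agent can learn $\theta$ only by being at $u$ at step $H$.

**Lemma 2.** *Both MDPs satisfy Assumption 1 with $R=6$. Suppose the initial states $x_1^t=p_t$ satisfy $u^{H-2}\sum_{t\le T}p_t\le1/2$. Then for every algorithm there is a $\theta$ such that, on $\mathcal M_\theta$,*
$$\mathbb P\Big(\mathfrak R_T\ge\tfrac12\sum_{t\le T}g(p_t)\Big)\ge\tfrac14 .$$

The proof is in Appendix A.1.

## 6 Conclusion

The regret bound stated for RA-UCB does not hold, because a simulator of transitions cannot reveal rewards at rarely visited states. A corrected bound follows from a deterministic regression estimate, an $L^2$ recursion and one supermartingale. It differs from the published statement mainly in the amplification terms, which cannot be removed, and in condition (6), which we do not claim is necessary. We leave open the best dependence on the number of simulator samples.

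## A Proofs

### A.1 Proofs of Lemma 2 and Theorem 1

**Step 1: Checking Assumption 1.** Let $V:\mathcal S\to[0,H]$, and write $v_0=V(0)$ and $v_u=V(u)$. Translation invariance and positive homogeneity give
$$(D_hV)(x,a)=\begin{cases}v_0-(v_0-v_u)\,g(x),&v_0\ge v_u,\\ v_u-(v_u-v_0)\,g(1-x),&v_0<v_u.\end{cases}\tag{8}$$
So $r_h+D_hV$ is a combination of the four coordinates of $2\psi$, with coefficients at most $H+1$ in absolute value. Its norm is therefore at most $4(H+1)\le6H$.

**Step 2: Lower bounding the regret.** For a policy $\pi$, let $q_\theta=\pi_H(1-\theta\,|\,u)$. In $\mathcal M_\theta$ we have $V_H^\pi(0)=1$ and $V_H^\pi(u)=1-q_\theta$. Since $g(0)=0$ and $g(u)=1$, backward induction with (8) gives
$$V_h^\pi(x)=1-q_\theta\,g(x)\qquad(h<H).$$
Thus $V_1^\star=1$, and the regret of $\pi$ from $p_t$ is $q_\theta\,g(p_t)$. Note that $q_0+q_1=1$.

Transitions depend on neither $\theta$ nor the action. We may therefore run the algorithm on both MDPs with the same state trajectories, simulator randomness and internal randomness. Let $E$ be the event that $x_H^t=0$ for all $t\le T$. Since $\mathbb P(x_H^t=u)=p_tu^{H-2}$, a union bound gives $\mathbb P(E)\ge1/2$.

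On $E$, the two runs see the same rewards and hence choose the same policies. Their regrets then add up to $\sum_tg(p_t)$, so at least one is at least half of this sum. For some $\theta$, this happens with probability at least $1/4$. This proves Lemma 2.

For Theorem 1(a), take $u=p_t=\alpha$, so that $g(p_t)=1$. For Theorem 1(b), take $u=1$ and $p_t=1/(4t^2)$. Then $\sum_tp_t\le\pi^2/24<1/2$, and (4) gives $g(p_t)\ge1/(2\log_2(2T))$ for $t\le T$.

**Step 3: Evaluating the published bound.** The kernel has rank at most four, so $\Gamma\le2\log(1+T)$. Every function in the class defining $N(B)$ is a clipped version of
$$z\mapsto c^\top\psi(z)+|M\psi(z)|,\qquad M=b\Big(\lambda I+\sum_i\psi(z_i)\psi(z_i)^\top\Big)^{-1/2},$$
where $c\in\mathbb R^4$ and $|c|\le R_T$. The twenty entries of $(c,M)$ are bounded by $R_T+B$. Changing one entry by $s$ changes the function by at most $|s|$. A grid on these entries gives $\log N(B)=O(\log(TH(2+B)))$. The same holds for any $R_T$ and $1/\epsilon$ polynomial in $TH$.

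The definition of $B_T$ now yields $B_T=O\big(H\sqrt{\log(TH(2+B_T))}\big)$, which forces $B_T=O(H\sqrt{\log(TH)})$. The first term of (5) is thus $O(H^2\sqrt T\log(TH))$. By Lemma 1, the second term is at most $1$ for all large $m$. ∎

### A.2 Proof of Theorem 2

Call an episode *accurate* if each of its risk estimates has error at most $\xi$. Every estimate uses samples drawn after $V_{h+1}^t$ and $z_h^\tau$ are determined, so it fails with probability at most $\delta/(T^2H)$. There are fewer than $T^2H/2$ estimates. Hence all episodes are accurate with probability at least $1-\delta/2$.

**Step 1: Bounding the regression error.**

**Lemma 3.** *In an accurate episode $t$, for every $h$ and everywhere on $\mathcal Z$,*
$$0\le Q_h^t-(r_h+D_hV_{h+1}^t)\le2\beta\sigma_h^t.$$

*Proof.* Let $f=r_h+D_hV_{h+1}^t$. Then $\|f\|_{\mathcal H}\le RH$ and $0\le f\le H-h+1$. Let $\Phi:\mathcal H\to\mathbb R^{t-1}$ be evaluation at the regression inputs, so that $K=\Phi\Phi^*$. Accuracy gives $y=\Phi f+e$ with $|e|^2\le T\xi^2$.

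Put $\Lambda=\Phi^*\Phi+\lambda I$, fix $z$, and let $v=\Lambda^{-1}k(z,\cdot)$. The identities $\Phi\Lambda^{-1}=(K+\lambda I)^{-1}\Phi$ and $\lambda\Lambda^{-1}=I-\Phi^*\Phi\Lambda^{-1}$ give
$$\mu_h^t(z)=\langle\Phi v,y\rangle,\qquad\sigma_h^t(z)^2=\langle\Lambda v,v\rangle=|\Phi v|^2+\lambda\|v\|_{\mathcal H}^2 .$$
Also $f(z)=\langle\Lambda v,f\rangle=\langle\Phi v,\Phi f\rangle+\lambda\langle v,f\rangle$. By Cauchy–Schwarz and (6),
$$|\mu_h^t(z)-f(z)|=\big|\langle\Phi v,e\rangle-\lambda\langle v,f\rangle\big|\le\sigma_h^t(z)\sqrt{|e|^2+\lambda\|f\|_{\mathcal H}^2}\le\beta\sigma_h^t(z).$$
Thus $f\le\mu_h^t+\beta\sigma_h^t\le f+2\beta\sigma_h^t$. Clipping preserves both inequalities, because $0\le f\le H-h+1$. ∎

**Step 2: Propagating the error in $L^2$.** Fix an accurate episode $t$. Lemma 3 and the monotonicity of $\rho$ give $V_h^t\ge V_h^\star$ by backward induction. So $\Delta_h=V_h^t-V_h^{\pi^t}$ takes values in $[0,H]$, and the regret of the episode is at most $\Delta_1(x_1^t)$.

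For any state $x$, let $z=(x,\pi_h^t(x))$ and $x'\sim\mathbb P_h(\cdot|z)$. Lemma 3 and (1) give
$$\Delta_h(x)\le2\beta\sigma_h^t(z)+\rho^+\big(\Delta_{h+1}(x')\big).\tag{9}$$
The last term is zero for $h=H$. For $h<H$, the definition of $\eta$ bounds it by $\eta(\kappa_h)+\kappa_h\big(\mathbb E_{x'}[\Delta_{h+1}(x')^2]\big)^{1/2}$.

Let $\mathbb E_t$ denote expectation given everything before the first action of episode $t$. This includes $x_1^t$ and the episode's simulator draws, so it determines $\pi^t$, the functions $\Delta_h$, and whether the episode is accurate. Put
$$d_h=\big(\mathbb E_t[\Delta_h(x_h^t)^2]\big)^{1/2},\qquad s_{t,h}=\big(\mathbb E_t[\sigma_h^t(z_h^t)^2]\big)^{1/2}.$$
Apply (9) at $x=x_h^t$. Minkowski's inequality and the tower property give
$$d_h\le2\beta s_{t,h}+\eta(\kappa_h)+\kappa_hd_{h+1}\quad(h<H),\qquad d_H\le2\beta s_{t,H}.$$
Since $d_1=\Delta_1(x_1^t)$, unrolling yields
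$$V_1^\star(x_1^t)-V_1^{\pi^t}(x_1^t)\le2\beta\sum_{h=1}^Hw_hs_{t,h}+\sum_{h=1}^{H-1}w_h\eta(\kappa_h).\tag{10}$$

**Step 3: Summing over episodes.** Fix $h$ and let $Y_t=\sigma_h^t(z_h^t)^2\in[0,1]$. By the Schur complement formula, appending $z_h^t$ to the regression inputs multiplies $\det(I+K/\lambda)$ by $1+Y_t$. Therefore
$$\prod_{t=1}^T(1+Y_t)\le e^{2\Gamma}.\tag{11}$$
Since $1/(1+y)\le1-y/2$ on $[0,1]$,
$$\mathbb E_t\big[(1+Y_t)^{-1}\big]\le1-s_{t,h}^2/2\le e^{-s_{t,h}^2/2}.$$
The products $\prod_{t\le n}e^{s_{t,h}^2/2}/(1+Y_t)$ thus form a supermartingale that starts at $1$. With (11), this gives $\mathbb E\exp\big(\frac12\sum_ts_{t,h}^2\big)\le e^{2\Gamma}$.

By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have, for all $h$,
$$\sum_ts_{t,h}^2\le4\Gamma+2\log(2H/\delta)=4\Gamma_\delta .$$
Cauchy–Schwarz then gives $\sum_ts_{t,h}\le2\sqrt{T\Gamma_\delta}$. Intersecting with the event that all episodes are accurate and summing (10) over $t$ proves (7). Neither event depends on the $\kappa_h$. ∎

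### A.3 Proof of Corollary 2

Suppose $g(0+)=0$, and take $\delta=(TH)^{-2}$. By Lemma 1, we can choose $m$ so that $T\xi^2\le H^2$. Then (6) holds, because $\lambda\le2$.

(a) By (3), $\eta(\kappa)\to0$ as $\kappa\to\infty$. Given $\varepsilon>0$, choose $\kappa_1,\kappa_2,\dots$ in turn so that $w_h\eta(\kappa_h)\le\varepsilon/H$. This is possible because $w_h$ depends only on the earlier choices. The right side of (7) is then at most $o(T)+\varepsilon T$. Its infimum over the $\kappa_h$ is therefore $o(T)$.

(b) Here $\Gamma_\delta=O(\log T)$. Take $\kappa_1=T^{1/4}$. By (3) and (4), the right side of (7) is at most
$$O\big(T^{3/4}\sqrt{\log T}\big)+2T\,g(T^{-1/2})=O(T/\log T).$$

If $g(0+)>0$, apply Lemma 2 with $H=2$, $u=1$ and $p_t=1/(4t^2)$. On one of the two MDPs, $\mathfrak R_T\ge g(0+)T/2$ with probability at least $1/4$. ∎

### A.4 Proof of Theorem 3

The accuracy bound, Lemma 3, and inequalities (9) and (11) do not depend on how the regression inputs are chosen. Since $\rho^+(Z)\le\sup Z$, inequality (9) gives, in an accurate episode,
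$$\sup_x\Delta_h(x)\le2\beta\sigma_h^t(\tilde z_h^t)+\sup_x\Delta_{h+1}(x).$$
Hence $\mathfrak R_T\le2\beta\sum_{h}\sum_t\sigma_h^t(\tilde z_h^t)$ when all episodes are accurate.

Apply (11) to the points $\tilde z_h^t$ and use $y\le2\log(1+y)$ on $[0,1]$. This gives $\sum_t\sigma_h^t(\tilde z_h^t)^2\le4\Gamma$ for every $h$. Cauchy–Schwarz completes the proof. ∎

### A.5 Proof of Lemma 1

The first claim is trivial when $\varepsilon=1$, so assume $\varepsilon<1$. Let $F$ and $F_m$ be the true and empirical distribution functions. Each $F_m(s)$ has mean $F(s)$ and variance at most $1/(4m)$, so
$$\mathbb E\int_0^H|F_m-F|\le\frac H{2\sqrt m}.$$
By Markov's inequality, $\int_0^H|F_m-F|\le H\varepsilon^2$ with probability at least $1-\delta$.

Fix such a sample. Let $U$ be uniform on $(0,1)$ and put $W=|F_m^{-1}(U)-F^{-1}(U)|$. Then $\mathbb EW=\int_0^H|F_m-F|$, so $\mathbb P(W>H\varepsilon)\le\varepsilon$. By (1), monotonicity and (2), the estimation error is at most $\rho^+(W)\le H\varepsilon+Hg(\varepsilon)$.

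For the converse, let $c=\hat\rho(H,\dots,H)$. Applying the rate to the constant variable $H$ gives $|c-H|\le\Xi(m,1/4)$. Now let $Z=H-H\mathbf 1_A$ with $\mathbb P(A)=1/(2m)$, so that $\rho(Z)=H-Hg(1/(2m))$. With probability at least $1/2$, all $m$ samples of $Z$ equal $H$. This event must meet the event, of probability at least $3/4$, on which the error is at most $\Xi(m,1/4)$. Hence $|c-\rho(Z)|\le\Xi(m,1/4)$, and the triangle inequality finishes the proof. ∎
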